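\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\W}{\mathbb W}
\newcommand{\Oo}{\mathcal O}
\newcommand{\mm}{\mathfrak m}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Rank}{Rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Dual Drazin generalized inverses of higher order and their realization by analytic families}
\author{Claude}
\date{Autonomous unpublished manuscript}

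\begin{document}
\maketitle

\begin{abstract}
The existence criteria and the representation of the dual Drazin generalized inverse (DDGI) are extended to real dual and hyper-dual matrices of any order and any index. For one dual unit with $\epsilon^m=0$, $m\ge2$, we then characterize the dual matrices that are Taylor polynomials of analytic families with an analytic Drazin inverse, index at most $t$, and prescribed bounds on the ranks of their powers. They are those that extend to order $t(m-1)+1$ with the same rank bounds. This order is independent of the size of the matrix. When the bounds describe a Jordan structure at the eigenvalue zero, the family can be given that structure at all small nonzero parameter values. When only the index is bounded, we find the least sufficient order for every real part: it is $m$ if all nilpotent Jordan blocks have size $t$, and $t(m-1)+1$ otherwise. Finally, with no restriction on the size, we determine the possible dual indices of the truncations of a matrix with one dual unit, and of a hyper-dual matrix with two units.
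\end{abstract}

\section{Introduction}
Dual numbers are the expressions $a+\epsilon b$ with $a,b\in\R$, multiplied according to the rule $\epsilon^2=0$. They go back to Clifford, and they are useful in kinematics and in automatic differentiation because they carry a quantity together with its derivative. Higher derivatives are carried by $\D_m=\R[\epsilon]/(\epsilon^m)$, whose elements we call dual numbers of \emph{order} $m$. Mixed derivatives are carried by hyper-dual numbers, which have several commuting units with $\epsilon_i^2=0$.

Generalized inverses over these rings need not exist. Let $\wh A$ be a square matrix with real part $A$, let $k=\Ind(A)$, and consider
\begin{equation}\label{eq:def}
\wh A^{t}\wh X\wh A=\wh A^{t},\qquad \wh X\wh A\wh X=\wh X,\qquad \wh A\wh X=\wh X\wh A .
\end{equation}
A solution with $t=k$ is the \emph{dual Drazin generalized inverse} (DDGI). A solution of the four Penrose equations is the \emph{dual Moore--Penrose generalized inverse} (DMPGI). The \emph{dual index} $\Ind(\wh A)$ is the least $t\ge0$ for which the ranges $R(\wh A^t)$ and $R(\wh A^{t+1})$ agree. We write $A^\pi=I-AA^D$.

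In 2023, Kumar and Shekhar \cite[Theorem 3.3]{KS} characterized the existence of the DDGI of $\wh A=A+\epsilon B$ over $\D_2$. Writing $\wh A^k=A^k+\epsilon D$, they showed that it is equivalent to a block condition, to the existence of the DMPGI of $\wh A^k$, and to each of
\begin{equation}\label{eq:KS}
A^\pi DA^\pi=0,\qquad \rank\begin{bmatrix}D&A^k\\A^k&0\end{bmatrix}=2\rank(A^k).
\end{equation}
They also gave a formula for the inverse. (We read their theorem with $k=\Ind(A)$. The dual index can be larger, as $\wh A=[\epsilon]$ shows.) Existence criteria and a formula were also obtained by Zhong and Zhang \cite{ZZ}. In 2024, Wang \emph{et al.} \cite{WJLW,WLJL} gave a dual core-nilpotent decomposition and showed that \eqref{eq:def} is always solvable over $\D_2$ with $t=\Ind(\wh A)$, where $k\le t\le2k$. For several dual units, Xiao and Zhong \cite{XZ} treated the Moore--Penrose inverse, and Verma \emph{et al.} \cite{VKST} treated the group inverse, which is the case $k=1$. In 2026, Zhao \emph{et al.} \cite{ZZLH} computed the DDGI of several classes of block matrices.

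We first extend the theorem of \cite{KS} to all of these rings and to every exponent $t\ge k$ (Theorem \ref{thm:exist}). This step uses standard tools. Our main concern is whether the inverse so obtained is a derivative. Drazin inverses of a \emph{given} family $A(x)$ were differentiated by Campbell \cite{Ca} and expanded by Avrachenkov and Lasserre \cite{AL}. However, \eqref{eq:KS} does not ensure that a suitable family exists. The matrix $A+\epsilon B$ of \cite[Example 3.3]{KS} has DDGI $0$, but $A$ is nilpotent and $\tr B=1$. Every family $A+xB+o(x)$ therefore has a nonzero eigenvalue tending to $0$, and its Drazin inverse is unbounded.

Theorem \ref{thm:main} supplies the missing condition. A matrix of order $m\ge2$ with singular real part comes from an analytic family of index $k$ with analytic Drazin inverse exactly when it has an extension of order $k(m-1)+1$ that has a DDGI. The theorem also controls the ranks of all powers simultaneously, and hence the Jordan structure of the family at the eigenvalue zero. For polynomial equations in general, Greenberg's theorem \cite{Gr} passes from approximate to exact solutions with a linear loss of order, whose constants depend on the system. Here the order is explicit and independent of the size of the matrix. When only the index is bounded, Theorem \ref{thm:sharp} gives the best order for each $A$. The related problem of approximation by nilpotents in operator norm was studied by Apostol and Salinas \cite{AS}.

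Section \ref{sec:pre} collects the tools. Section \ref{sec:ddgi} treats existence and representation. Section \ref{sec:real} proves the realization theorem, which concerns one dual unit, and its sharpness. Section \ref{sec:ind} finds the exact counterparts of $k\le\Ind(\wh A)\le2k$ for $\D_m$ and for two hyper-dual units.

\section{Preliminaries}\label{sec:pre}
Let $\W=\R\oplus\mm$ be a commutative real algebra of finite dimension $d$, where $\mm$ is an ideal with $\mm^L=0$. For $\D_m$ we have $d=L=m$. For hyper-dual numbers with $p$ units, $d=2^p$ and $L=p+1$. A square matrix over $\W$ is invertible iff its real part is. Throughout, $\wh A$ is an $n\times n$ matrix with real part $A$, and
\[
k=\Ind(A),\qquad r=\rank(A^k),\qquad s=n-r .
\]
We begin with a form of Fitting's lemma. For $\D_2$ it appears in \cite{WJLW}.

\begin{lemma}\label{lem:fit}
Every $\wh A\in\W^{n\times n}$ can be written as
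\begin{equation}\label{eq:cn}
\wh A=\wh P\begin{bmatrix}\wh C&0\\0&\wh N\end{bmatrix}\wh P^{-1},
\end{equation}
where $\wh C\in\W^{r\times r}$ is invertible and $\wh N$ is nilpotent. Moreover, $\Ind(\wh A)\le t$ iff $\wh N^t=0$.
\end{lemma}
\begin{proof}
For large $j$, the module $\W^n$ is the direct sum of the range and the kernel of $\wh A^j$. The matrix $\wh A$ is invertible on the first and nilpotent on the second. Both are projective over the local ring $\W$, hence free. This gives \eqref{eq:cn}, and taking real parts shows that $\wh C$ has size $r$. The ranges of the powers of $\wh N$ decrease strictly until they vanish, which proves the last assertion.
\end{proof}

In any ring, \eqref{eq:def} has at most one solution, and it does not depend on $t$ \cite{Dr}. We denote it by
\begin{equation}\label{eq:AD}
\wh A^D=\wh P\diag(\wh C^{-1},0)\wh P^{-1}.
\end{equation}
Over $\D_2$ this is the weak dual Drazin inverse of \cite{WLJL}.

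The next lemma is the usual Schur complement test. If the real part of $\wh Y\in\W^{n\times n}$ has rank $\rho$, then invertible row and column operations bring $\wh Y$ to $\diag(I_\rho,S)$. Here $S$ is the Schur complement of an invertible $\rho\times\rho$ block, and its entries lie in $\mm$.

\begin{lemma}\label{lem:mp}
The following are equivalent: {\rm(a)} $S=0$; {\rm(b)} $\dim_\R R(\wh Y)=d\rho$; {\rm(c)} the DMPGI of $\wh Y$ exists.
\end{lemma}
\begin{proof}
Since $\dim_\R R(\wh Y)=d\rho+\dim_\R R(S)$, (a) and (b) are equivalent. If (c) holds, then $SZS=S$ for some $Z$, so $S=(SZ)^LS=0$. If (a) holds, then $\wh Y=FG$, where the real parts of $F$ and $G^T$ have full column rank $\rho$. The matrix $G^T(GG^T)^{-1}(F^TF)^{-1}F^T$ satisfies the Penrose equations.
\end{proof}

A matrix $\wh Y$ over $\D_M$ has a Smith form $\diag(\epsilon^{a_1},\dots,\epsilon^{a_q},0,\dots,0)$ with $0\le a_i<M$. We put $\Rank(\wh Y)=q$, the least number of generators of $R(\wh Y)$. For $M=2$ this is the rank used in \cite{WJLW,WLJL}:
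\[
\Rank(A+\epsilon B)=\rank\begin{bmatrix}B&A\\A&0\end{bmatrix}-\rank(A).
\]
By \eqref{eq:cn}, $\Rank(\wh A^j)=r+\Rank(\wh N^j)$. In particular,
\begin{equation}\label{eq:Rank}
\Rank(\wh A^t)\le r\iff\Ind(\wh A)\le t .
\end{equation}
For $M=2$ and $t=k$, the left side is the rank condition in \eqref{eq:KS}.

We also need the Gale--Ryser theorem.

\begin{theorem}[\cite{Ga,Ry}]\label{thm:GR}
Let $\nu_1,\dots,\nu_q$ and $c_1\ge\dots\ge c_t$ be nonnegative integers with the same sum. There is a $0$--$1$ matrix with row sums $\nu_i$ and column sums $c_j$ iff $c_1+\dots+c_j\le\sum_i\min(\nu_i,j)$ for $1\le j\le t$.
\end{theorem}

\section{DDGI of higher-order dual and hyper-dual matrices}\label{sec:ddgi}
This section extends the five conditions and the formula of \cite[Theorem 3.3]{KS}. The formula comes from the resolvent expansion of perturbation theory \cite[Chapter II]{Ka}. Put
\[
S_j=(A^D)^{j+1}\quad(j\ge0),\qquad S_{-j}=-A^{j-1}A^\pi\quad(1\le j\le k).
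\]

\begin{theorem}\label{thm:exist}
Let $\wh A=A+E\in\W^{n\times n}$, where $E$ has entries in $\mm$. Let $t\ge k$ and $\Delta=\wh A^t-A^t$. Then the following are equivalent:
\begin{enumerate}[(i)]
\item the system \eqref{eq:def} has a solution;
\item $\wh N^t=0$ in \eqref{eq:cn}, that is, $\Ind(\wh A)\le t$;
\item $\sum_{j=0}^{L-2}(-1)^jA^\pi\Delta\big((A^D)^t\Delta\big)^jA^\pi=0$;
\item $\dim_\R R(\wh A^t)=d\rank(A^t)$;
\item the DMPGI of $\wh A^t$ exists.
\end{enumerate}
Furthermore, $k\le\Ind(\wh A)\le Lk$, and $\wh A^D$ is the finite sum
\begin{equation}\label{eq:formula}
\wh A^D=\sum_{q=0}^{L-1}(-1)^q\sum_{\substack{j_0+\dots+j_q=0\\ j_0,\dots,j_q\ge-k}}S_{j_0}ES_{j_1}\cdots ES_{j_q}.
\end{equation}
\end{theorem}
\begin{proof}
(i)$\iff$(ii): A solution gives $\wh A^t=\wh A^{t+1}\wh X$, so $\Ind(\wh A)\le t$. Conversely, if $\wh N^t=0$, then \eqref{eq:AD} is a solution.

(ii)$\iff$(iv): We have $\rank(A^t)=r$ and $\dim_\R R(\wh A^t)=dr+\dim_\R R(\wh N^t)$.

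(iii)$\iff$(iv)$\iff$(v): After a real similarity, $A=\diag(C,N)$ with $C$ invertible and $N^t=0$. Then
\[
\wh A^t=\begin{bmatrix}C^t+\Delta_1&\Delta_2\\ \Delta_3&\Delta_4\end{bmatrix},
\]
and the Schur complement of the first block is
\[
\Delta_4+\sum_{j\ge1}(-1)^j\Delta_3C^{-t}(\Delta_1C^{-t})^{j-1}\Delta_2 .
\]
The terms with $j\ge L-1$ vanish. Thus this is the lower right block of the matrix in (iii), whose other blocks are zero. Lemma \ref{lem:mp} now applies.

The real part of $\wh N$ has index $k$. So $\wh N^k$ has entries in $\mm$, and $k\le\Ind(\wh A)\le Lk$. Over the formal Laurent series in $z$,
\[
(\wh C-zI)^{-1}=\sum_{j\ge0}\wh C^{-j-1}z^j,\qquad(\wh N-zI)^{-1}=-\sum_{j\ge1}\wh N^{j-1}z^{-j}.
\]
Hence $(\wh A-zI)^{-1}$ has constant term $\wh A^D$ and a pole of order $\Ind(\wh A)$. In the same way, $G:=(A-zI)^{-1}=\sum_{j\ge-k}S_jz^j$. Taking constant terms in
\begin{equation}\label{eq:res}
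(\wh A-zI)^{-1}=\sum_{q=0}^{L-1}(-1)^qG(EG)^q
\end{equation}
gives \eqref{eq:formula}.
\end{proof}

\begin{remark}
For $\W=\D_2$ and $t=k$, conditions (iii) and (iv) are \eqref{eq:KS}, and the dual part of \eqref{eq:formula} is
\[
-A^DBA^D+\sum_{j=1}^k\Big((A^D)^{j+1}BA^{j-1}A^\pi+A^\pi A^{j-1}B(A^D)^{j+1}\Big).
\]
This equals the expression $-A^DBA^D+(A^D)^{k+1}DA^\pi+A^\pi D(A^D)^{k+1}$ of \cite{KS}.
\end{remark}

\section{Realization of the DDGI by analytic families}\label{sec:real}
In this section there is one dual unit, $m\ge2$, and $t\ge\max\{k,1\}$. Let $\Oo$ be the ring of convergent real power series in $x$. It is a discrete valuation ring, and we denote its field of fractions by $K$. An \emph{analytic family} is a square matrix $A(x)$ over $\Oo$. Its \emph{Taylor polynomial} over $\D_m$ is obtained by reducing modulo $x^m$ and writing $\epsilon$ for $x$. If $\wt A\in\D_M^{n\times n}$ reduces to $\wh A$ modulo $\epsilon^m$, we call $\wt A$ an \emph{extension} of $\wh A$, and $\wh A$ a \emph{truncation} of $\wt A$.

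\begin{definition}
A matrix $\wh A\in\D_m^{n\times n}$ is \textbf{$t$-realizable} if it is the Taylor polynomial of an analytic family $A(x)$ such that, near $x=0$, $\Ind(A(x))\le t$ and $A(x)^D$ is analytic.
\end{definition}

The requirement on the family is a rank condition, as the following standard argument shows.

\begin{lemma}\label{lem:an}
Let $A(x)$ be an analytic family with Taylor polynomial $\wh A$. Then $\rank(A(x)^t)\le r$ near $0$ iff $\Ind(A(x))\le t$ and $A(x)^D$ is analytic near $0$. In this case the Taylor polynomial of $A(x)^D$ is $\wh A^D$.
\end{lemma}
\begin{proof}
Near $0$ we have $\rank(A(x)^{t+1})\ge\rank(A^{t+1})=r$. So the rank condition gives $\rank(A(x)^t)=r$ and $\Ind(A(x))\le t$. Let $F(x)$ consist of $r$ columns of $A(x)^t$ that are independent at $0$, and put $H=(F^TF)^{-1}F^TA(x)^t$. Then $A(x)^t=FH$ is a full rank factorization. The core-nilpotent decomposition of $A(x)$ shows that $HA(x)F$ is invertible and that $A(x)^D=F(HA(x)F)^{-1}H$. This is analytic. (If $r=0$, then $A(x)^D=0$.)

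Conversely, $\rank(A(x)^t)=\tr(A(x)A(x)^D)$ is then continuous, and so equals $r$. The last assertion follows by reducing the defining equations of $A(x)^D$ modulo $x^m$.
\end{proof}

The key step is to turn approximate rank bounds on the powers of a matrix into exact ones by a single correction. The correction is modelled on state feedback for a controllable linear system \cite{Br}.

\begin{lemma}\label{lem:key}
Let $N\in\Oo^{s\times s}$ and $M=t(m-1)+1$. Let $\rho_1,\dots,\rho_t$ be nonnegative integers with $\rho_t=0$. Suppose that for $1\le j\le t$ there is $\Theta_j\in\Oo^{s\times s}$ with
\[
N^j\equiv\Theta_j\pmod{x^M},\qquad\rank_K(\Theta_j)\le\rho_j .
\]
Then there is $Q\in\Oo^{s\times s}$ such that $Q\equiv N\pmod{x^m}$ and $\rank_K(Q^j)\le\rho_j$ for $1\le j\le t$.
\end{lemma}
\begin{proof}
\emph{Step 1: an invariant lattice.} Put $\Lambda=\Oo^s$ and $T=x^{-(m-1)}N$. Since $\Theta_t=0$, we have $T^t\Lambda\subseteq x\Lambda$. Let
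\[
U=\Lambda+T\Lambda+\dots+T^{t-1}\Lambda\subseteq K^s .
\]
This $\Oo$-module is finitely generated and contains $\Lambda$, so it is free of rank $s$. Also $TU\subseteq U$ and $T^tU\subseteq xU$. Thus $T$ induces a map $\overline T$ on the $s$-dimensional real space $U/xU$, and $\overline T^{\,t}=0$.

\emph{Step 2: $\rank(\overline T^{\,j})\le\rho_j$.} Fix $j$ and let $Y=\Theta_jK^s$. The module $T^jU$ is the sum of the $T^{i+j}\Lambda$ with $0\le i<t$. If $i+j\ge t$, then $T^{i+j}\Lambda\subseteq T^tU\subseteq xU$. If $i+j<t$, write
\[
T^{i+j}=x^{-(m-1)(i+j)}\Theta_jN^i+x^{-(m-1)(i+j)}(N^j-\Theta_j)N^i .
\]
The first term maps $\Lambda$ into $Y$, and the second maps $\Lambda$ into $x\Lambda$. Since $T^{i+j}\Lambda$ and $x\Lambda$ lie in $U$, the first term maps $\Lambda$ into $Y\cap U$. Therefore
\[
T^jU\subseteq(Y\cap U)+xU .
\]
The module $Y\cap U$ is free of rank $\dim_KY\le\rho_j$, which proves the claim.

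\emph{Step 3: lifting the Jordan chains.} Choose a Jordan basis for $\overline T$. Consider one of its chains, of length $b$, and lift its generator to $g\in U$. Then $T^bg\in xU$, so
\[
T^bg=x\sum_{i=0}^{t-1}T^i\ell_i\qquad\text{with }\ell_i\in\Lambda .
\]
Define elements of $U$ by
\[
v_0=g-x\sum_{i=b}^{t-1}T^{i-b}\ell_i,\qquad v_{h+1}=Tv_h-x\ell_{b-1-h}\quad(0\le h<b).
\]
Then $v_h\equiv T^hg\pmod{xU}$, and
\[
v_b=T^bv_0-x\sum_{i=0}^{b-1}T^i\ell_i=0 .
\]
Do this for every chain. The vectors $v_0,\dots,v_{b-1}$ of all the chains reduce to the chosen basis of $U/xU$, so they form a basis of $U$.

\emph{Step 4: the correction.} Define a $K$-linear map $T'$ by $T'v_h=v_{h+1}$ for $0\le h<b$ on each chain. It has the same Jordan blocks as $\overline T$, so $\rank_K(T'^{\,j})\le\rho_j$. Each $(T-T')v_h$ lies in $x\Lambda$. Hence
\[
(T-T')\Lambda\subseteq(T-T')U\subseteq x\Lambda .
\]
Thus $Q=x^{m-1}T'$ satisfies $N-Q\in x^m\Oo^{s\times s}$, and it has the required properties.
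\end{proof}

We can now prove the main theorem. By Lemma \ref{lem:an}, condition (i) below with $r_1=\dots=r_{t-1}=n$ says that $\wh A$ is $t$-realizable.

\begin{theorem}\label{thm:main}
Let $\wh A\in\D_m^{n\times n}$, $m\ge2$ and $t\ge\max\{k,1\}$. Let $n=r_0\ge r_1\ge\dots\ge r_t=r$ be integers. Then the following are equivalent:
\begin{enumerate}[(i)]
\item $\wh A$ is the Taylor polynomial of an analytic family with $\rank(A(x)^j)\le r_j$ for $1\le j\le t$ and all $x$ near $0$;
\item $\wh A$ has a decomposition \eqref{eq:cn} in which $\wh N$ is strictly block upper triangular, with diagonal blocks of sizes $w_1,\dots,w_t\ge0$ such that $w_1+\dots+w_j\ge n-r_j$ for all $j$;
\item for every $M\ge m$, $\wh A$ has an extension $\wt A$ of order $M$ with $\Rank(\wt A^j)\le r_j$ for $1\le j\le t$;
\item $\wh A$ has such an extension of order $M=t(m-1)+1$.
\end{enumerate}
Furthermore, for every family in {\rm(i)}, $A(x)^D$ is analytic and its Taylor polynomial is \eqref{eq:formula}. If the conditions hold and the differences $c_j=r_{j-1}-r_j$ are nonincreasing, then the family can be chosen with $\rank(A(x)^j)=r_j$ for $1\le j\le t$ and all small $x\ne0$.
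\end{theorem}
\begin{proof}
(i)$\implies$(iii): The Smith form of $A(x)^j$ over $\Oo$ has at most $r_j$ nonzero entries. So the Taylor polynomial of $A(x)$ over $\D_M$ is a suitable extension.

(iii)$\implies$(iv): This is a special case.

(iv)$\implies$(ii): Write $\wt A=\wt P\diag(\wt C,\wt N)\wt P^{-1}$ by Lemma \ref{lem:fit}, and put $\rho_j=r_j-r$. Then $\Rank(\wt N^j)\le\rho_j$, so $\wt N^j$ is the product of an $s\times\rho_j$ matrix and a $\rho_j\times s$ matrix over $\D_M$. Lift these factors to $\Oo$ and call their product $\Theta_j$. Any lift $N$ of $\wt N$ now satisfies the hypotheses of Lemma \ref{lem:key}. Let $Q$ be the resulting matrix, and let $F_j\subseteq K^s$ be the kernel of $Q^j$. Then
\begin{equation}\label{eq:flag}
0=F_0\subseteq\dots\subseteq F_t=K^s,\qquad QF_j\subseteq F_{j-1},\qquad\dim_KF_j\ge s-\rho_j=n-r_j .
\end{equation}
The successive quotients of the modules $F_j\cap\Oo^s$ are finitely generated and torsion-free, hence free. So $\Oo^s$ has a basis adapted to this chain. In this basis $Q$ is strictly block upper triangular, with $w_j=\dim F_j-\dim F_{j-1}$. Since $Q\equiv N\pmod{x^m}$, reduction modulo $x^m$ gives (ii).

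(ii)$\implies$(i): Replace $\epsilon$ by $x$ in $\wh P,\wh C,\wh N$ to get polynomial matrices $P(x),C(x),N(x)$ of degree less than $m$. Put
\begin{equation}\label{eq:fam}
A(x)=P(x)\diag(C(x),N(x))P(x)^{-1}.
\end{equation}
The first $w_1+\dots+w_j$ columns of $N(x)^j$ vanish. Hence $\rank(A(x)^j)\le r_j$.

The assertion about $A(x)^D$ follows from Lemma \ref{lem:an} and Theorem \ref{thm:exist}.

Finally, suppose that $c_1\ge\dots\ge c_t$. Let $\nu_i$ be the lengths of the Jordan chains of $Q$ over $K$. Then
\[
\sum_i\min(\nu_i,j)=\dim\ker Q^j\ge n-r_j=c_1+\dots+c_j,
\]
and $\sum_i\nu_i=s=\sum_jc_j$. Take a $0$--$1$ matrix as in Theorem \ref{thm:GR}. Label the vectors of the $i$th chain, starting from its eigenvector, by the positions of the ones in row $i$, in increasing order. Redefine $F_j$ as the span of the vectors with label at most $j$. Then \eqref{eq:flag} holds with $\dim F_j=n-r_j$, and we obtain (ii) with $w_j=c_j$.

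Let $J$ be the real matrix with this block partition whose $(j-1,j)$ block is $\left[\begin{smallmatrix}I_{c_j}\\0\end{smallmatrix}\right]$ for $2\le j\le t$, and whose other blocks vanish. Then $\rank(J^j)=c_{j+1}+\dots+c_t=\rho_j$. Replace $N(x)$ by $N(x)+x^mJ$ in \eqref{eq:fam}. This preserves the Taylor polynomial and the triangular shape. The matrix $(N(x)+x^mJ)^j$ equals $x^{mj}J^j$ plus terms of lower degree. So, if $\rho_j>0$, one of its minors of size $\rho_j$ is a nonzero polynomial. Thus $\rank(A(x)^j)=r+\rho_j=r_j$ for all small $x\neq0$.
\end{proof}

In the last assertion, $A(x)$ has exactly $c_j$ nilpotent Jordan blocks of size at least $j$ for small $x\ne0$. Thus the theorem covers every Jordan structure of total size $s$ at the eigenvalue zero.

The next result gives the best possible order for each real part when only the index is bounded.

\begin{theorem}\label{thm:sharp}
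Let $A\in\R^{n\times n}$, $m\ge2$ and $t\ge\max\{k,1\}$. Let $M_0$ be the least $M\ge m$ such that every $\wt A\in\D_M^{n\times n}$ with real part $A$ and $\Ind(\wt A)\le t$ has a $t$-realizable truncation of order $m$. Then
\[
M_0=\begin{cases}m,&\text{if every nilpotent Jordan block of $A$ has size $t$},\\ t(m-1)+1,&\text{otherwise}.\end{cases}
\]
Furthermore, in the second case there is $\wt A$ of order $t(m-1)$ with $\Ind(\wt A)\le t$ whose truncation of order $m$ has the form $A+\epsilon^{m-1}B$, and such that $\|A(x)^D\|\to\infty$ as $x\to0$ for every matrix function $A(x)=A+x^{m-1}B+o(x^{m-1})$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:main} and \eqref{eq:Rank}, $M_0\le t(m-1)+1$.

Suppose that all nilpotent blocks have size $t$, and let $\wh A$ have order $m$ with $\wh N^t=0$. Choose real generators $g_i$ of the Jordan chains of the real part of $\wh N$. The vectors $\wh N^hg_i$, $0\le h<t$, form a basis of $\D_m^s$, because their real parts form a basis of $\R^s$. Group them by decreasing $h$. Then $\wh N$ is strictly block upper triangular with $t$ diagonal blocks, so $\wh A$ is $t$-realizable by Theorem \ref{thm:main}.

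Now suppose that $A$ has a nilpotent block $J_b$ of size $b<t$. After a real similarity, $A=\diag(C,N',J_b)$, with $C$ invertible and $N'^{\,t}=0$. The numbers
\[
\zeta_j=\exp\big(\pi\mathrm i\,(b+1-2j)/t\big),\qquad1\le j\le b,
\]
are distinct roots of $z^t-(-1)^{b+1}$. They are permuted by complex conjugation, and their sum is $\sigma=\sin(\pi b/t)/\sin(\pi/t)\ne0$. Work over $\D_{t(m-1)}$ and put $\delta=\epsilon^{m-1}$. The polynomial
\[
f(z)=\prod_{j=1}^b(z-\delta\zeta_j)=z^b-\sigma\delta z^{b-1}+\cdots
\]
has coefficients in this ring and divides $z^t-(-1)^{b+1}\delta^t=z^t$. So its companion matrix $Z$ has real part $J_b$ and satisfies $Z^t=0$. Hence $\wt A=\diag(C,N',Z)$ has dual index at most $t$.

Since $\delta^2\equiv0\pmod{\epsilon^m}$, the truncation of order $m$ is $A+\epsilon^{m-1}B$, where
\[
\det(zI-A-x^{m-1}B)=\det(zI-C)\,\big(z^s-\sigma x^{m-1}z^{s-1}\big).
\]
For $A(x)$ as in the statement, the coefficient of $z^{s-1}$ in the characteristic polynomial is therefore $-\sigma\det(-C)x^{m-1}+o(x^{m-1})$. It is nonzero for small $x\ne0$. Thus $s$ eigenvalues of $A(x)$ tend to $0$, and at least one of them is nonzero. Its reciprocal is an eigenvalue of $A(x)^D$, so $\|A(x)^D\|\to\infty$. The truncations of $\wt A$ now exclude every $M$ with $m\le M\le t(m-1)$.
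\end{proof}

\begin{remark}
The order in Theorem \ref{thm:main}(iv) also cannot be lowered for any fixed sequence $(r_j)$ with $t\ge2$ and $r_{t-1}>r$, if $A$ is allowed to vary. Indeed, $\diag(I_r,0,\dots,0,\epsilon^{m-1})$ satisfies all the rank bounds at order $t(m-1)$, and it is the case $b=1$ of the construction above.
\end{remark}

Taking $m=2$ and $t=k$ returns us to the setting of \cite{KS}.

\begin{corollary}\label{cor:two}
Let $A,B\in\R^{n\times n}$ and $k=\Ind(A)\ge1$. Then the following are equivalent:
\begin{enumerate}[(i)]
\item there is an analytic family $A(x)=A+xB+\cdots$ of constant index $k$ with analytic Drazin inverse;
\item there are real matrices $B_2,\dots,B_k$ such that $A+\epsilon B+\epsilon^2B_2+\dots+\epsilon^kB_k$ has a DDGI over $\D_{k+1}$.
\end{enumerate}
In this case the DDGI of $A+\epsilon B$ exists and equals $A^D+\epsilon\,\frac{d}{dx}A(x)^D\big|_{x=0}$. For fixed $A$, every $B$ satisfying \eqref{eq:KS} satisfies {\rm(i)} iff all nilpotent Jordan blocks of $A$ have the same size.
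\end{corollary}
\begin{proof}
Near $0$ we have $\rank(A(x)^{k-1})\ge\rank(A^{k-1})>r$. So a family with $\rank(A(x)^k)\le r$ has index exactly $k$, and (i) says that $A+\epsilon B$ is $k$-realizable. Now apply \eqref{eq:Rank} and Theorems \ref{thm:exist}, \ref{thm:main} and \ref{thm:sharp}.
\end{proof}

The following example shows that the trace is not the only obstruction.

\begin{example}
Let $\wh A=\diag\left(\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right],\epsilon Y\right)$ over $\D_2$, where $Y$ is any real square matrix. Then $k=2$, $r=0$ and $\wh A^2=0$, so the DDGI exists. For every extension $\wt A$ of order $3$, the lower right block of $\wt A^2$ is $\epsilon^2Y^2$. If $Y^2=0$, the extension with $B_2=0$ has square zero. By Corollary \ref{cor:two}, $\wh A$ is $2$-realizable iff $Y^2=0$.
\end{example}

\section{Dual indices of truncations}\label{sec:ind}
By Theorem \ref{thm:exist}, the dual index is the least exponent for which \eqref{eq:def} is solvable. This section describes how it can change under truncation, when the size of the matrix is unrestricted. The constructions adapt Wallen's use of weighted shifts to prescribe the norms of powers of an operator (see \cite{Ha}).

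\begin{theorem}
Positive integers $k_1,\dots,k_m$ are the dual indices of the truncations of orders $1,\dots,m$ of some square matrix over $\D_m$ iff
\[
k_1\le\dots\le k_m\qquad\text{and}\qquad k_{i+j}\le k_i+k_j\quad(i+j\le m).
\]
\end{theorem}
\begin{proof}
The decomposition \eqref{eq:cn} passes to truncations. So $k_j$ is the least $v$ with $\wh N^v\equiv0\pmod{\epsilon^j}$, and both conditions are necessary.

Conversely, put $k_0=0$, $n=k_m$ and $\phi(u)=\max\{j:k_j\le u\}$ for $0\le u<n$. Let $u+v<n$, $i=\phi(u)$ and $j=\phi(v)$. If $i+j\ge m$, then $k_m\le k_i+k_{m-i}\le k_i+k_j<n$, which is false. So $i+j<m$ and $k_{i+j}\le u+v$. Hence $\phi(u+v)\ge\phi(u)+\phi(v)$. On a basis $e_0,\dots,e_{n-1}$, define
\[
\wh Ne_u=\epsilon^{\phi(u+1)-\phi(u)}e_{u+1}\quad(u<n-1),\qquad\wh Ne_{n-1}=0 .
\]
For $u+v<n$ we have $\wh N^ve_u=\epsilon^{\phi(u+v)-\phi(u)}e_{u+v}$. The least exponent is $\phi(v)$, attained at $u=0$. Also $\wh N^n=0$. Thus $\wh N^v\equiv0\pmod{\epsilon^j}$ iff $v\ge k_j$.
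\end{proof}

For two hyper-dual units, the smaller of the two partial indices controls the upper bound.

\begin{theorem}
Let $k,k',k'',h$ be positive integers with $k'\le k''$. There is a square hyper-dual matrix $\wh A=A+\epsilon_1B_1+\epsilon_2B_2+\epsilon_1\epsilon_2B_{12}$ with
\[
\Ind(A)=k,\quad\Ind(A+\epsilon_1B_1)=k',\quad\Ind(A+\epsilon_2B_2)=k'',\quad\Ind(\wh A)=h
\]
iff $k\le k'\le k''\le2k$ and $k''\le h\le k+k'$.
\end{theorem}
\begin{proof}
Truncation cannot increase the dual index, and $k''\le2k$ by Theorem \ref{thm:exist}. By \eqref{eq:res}, the four coefficients of $(\wh A-zI)^{-1}$ are
\[
G,\qquad-GB_1G,\qquad-GB_2G,\qquad(GB_1G)B_2G+GB_2(GB_1G)-GB_{12}G .
\]
The pole of $G$ has order $k$, and that of $GB_1G$ has order at most $k'$. So all four poles have order at most $k+k'$, and $h\le k+k'$.

For the converse, let $[a_0;u_1;a_1;\dots]$ be the nilpotent shift on consecutive groups of $a_0,a_1,\dots$ basis vectors, with weight $1$ inside each group and weight $u_i$ from group $i-1$ to group $i$. An empty last group is omitted. The shifts $[k;\epsilon_1;k'-k]$ and $[k;\epsilon_2;k''-k]$ have indices $(k,k',k,k')$ and $(k,k,k'',k'')$. If $h\le2k$, take as a third shift $[k;\epsilon_1\epsilon_2;h-k]$, with indices $(k,k,k,h)$. Otherwise put $b=h-2k\le k'-k$ and take $[k;\epsilon_1;b;\epsilon_2;k]$, with indices $(k,k+b,k+b,h)$. The indices of a direct sum are the componentwise maxima. Hence the sum of the three shifts has indices $(k,k',k'',h)$.
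\end{proof}

\section{Conclusion}
We have obtained the following results.
\begin{itemize}
\item The existence conditions and the representation of the DDGI extend to real dual and hyper-dual matrices of every order and index.
\item For one dual unit, realization by an analytic family with analytic Drazin inverse, index at most $t$ and given rank bounds is decided at order $t(m-1)+1$, whatever the size of the matrix.
\item When only the index is bounded and $m\ge2$, this order is optimal for every real part with a nilpotent Jordan block of size less than $t$. For all other real parts of index at most $t$, order $m$ suffices.
\item For matrices of unrestricted size, the dual indices of truncations are classified over $\D_m$ and over hyper-dual numbers with two units.
\end{itemize}
Realization by families in several parameters is not treated here.

\end{document}
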